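# Which Budgets Admit a Proportionally Fair Clustering?

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of $k$ centers is in the core of a probability distribution if no group of mass greater than $1/k$ prefers a common new center. Mandal, Shah and Yu constructed a distribution whose core is empty for infinitely many $k$, but that distribution also has a core for infinitely many $k$. We ask whether every distribution must regain a core from time to time, and more generally which sets of budgets can have an empty core. We construct a nonatomic distribution on the unit square whose core is empty for every $k\ge 100$, and one on $\mathbb R^{31}$ whose core is empty for every $k\ge 3$. We then show that, apart from finitely many budgets, there is no restriction at all. There is an absolute constant $K$ such that, for every set $S$ of integers, some planar distribution has an empty core at a budget $k\ge K$ if and only if $k\in S$. Since distributions on a line always have a core, dimension two is optimal.

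## 1 Introduction

Suppose a city council learns that there is no fair way to place its $k$ clinics: wherever they go, more than a $1/k$ share of the residents can name one site that they all prefer. The obvious response is to reconsider the budget. With more clinics, smaller groups become entitled to complain, but the council also has more ways to satisfy them. It might hope that the difficulty comes from rounding, and that some larger budget will fit its population.

Mandal et al. (2026) give the framework for this problem by extending the core of Chen et al. (2019) from finite sets to probability distributions. They show that a core exists for every $k$ on a line, and for all large $k$ under any density in dimension at most five. They also construct a planar distribution whose core is empty whenever $k=5\cdot 9^t$. This is consistent with the council's hope. The bad budgets are matched to the masses of the clusters, and the same distribution has a core whenever $k=10\cdot 9^{t}$ (Example 1). We study the following questions.

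*Does every distribution admit a core for infinitely many budgets? Which sets of budgets can be the ones at which a fixed distribution has no core?*

### 1.1 Our Results

Let $\delta(\mu,k)$ be the smallest achievable mass of the largest deviating group. The core is empty if $\delta(\mu,k)>1/k$ and nonempty if $\delta(\mu,k)<1/k$.

In Section 3, we answer the first question negatively.

- Some nonatomic distribution with support $[0,1]^2$ has an empty core for every $k\ge100$ (Theorem 1).
- Some nonatomic distribution on $\mathbb R^{31}$ has an empty core for every $k\ge3$. For each $\beta<1/\ln 2\approx1.44$, a Euclidean distribution can even force a deviation of mass greater than $\beta/k$ at every large budget (Theorem 2).

In Section 4, we answer the second question completely, up to a fixed finite set of budgets.

- Every nonincreasing sequence $(a_k)$ with $ka_k\to1$ equals $\delta(\mu,k)$, for some planar $\mu$ and all large $k$ (Theorem 3).
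- Beyond an absolute constant $K$, the budgets with an empty core can therefore be prescribed arbitrarily (Corollary 1). They can be the even numbers, the primes, or an uncomputable set.

The planar results rest on two ideas. The first is a nested three-part population in which one center always leaves a deviation of mass $2/3$, and two centers always leave one of mass $4/9$. This suffices because $2/3+4/9>\ln3$. The second is a rigidity property of the extremal measures for the centerpoint theorem, which lets us adjust infinitely many values of $\delta$ independently. No proof uses computer verification.

### 1.2 Related Work

**Empty cores in clustering.** Finite instances with empty cores go back to Chen et al. (2019) and Micha & Shah (2020). Cookson et al. (2026) obtain stronger lower bounds in general metrics from distant copies of an obstruction for one center. These instances are designed for a particular budget. The closest result to ours is Theorem 5 of Mandal et al. (2026), which handles a geometric progression of budgets. From it we take the ideas of nesting an obstruction recursively and adding a uniform component to obtain full support.

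**Committee selection and Voronoi games.** Building on Song et al. (2026), Mandal et al. (2026) prove that $\delta(\mu,k)\le4.911/k$ for every Euclidean distribution. For general ranked preferences, Jiang et al. (2020) show that the constant cannot be below two, using an election chosen together with the committee size. For finite populations, $\delta(\mu,k)$ is the second player's share in the discrete Voronoi game with $k$ points against one (Banik et al., 2016; de Berg & van Wordragen, 2023). The simplex obstruction that we nest in Theorem 2 is the standard one for $k=1$ (Chawla et al., 2006). These lower bounds allow the population to vary with $k$, whereas ours fix one population for all budgets.

**Prescribed error sequences.** Theorem 3 is an analogue of the lethargy theorem of Bernstein (1938), which prescribes the errors of best polynomial approximation. For quantization, Xu & Berger (2019) show that errors can decay arbitrarily slowly. Our last step follows the usual fixed point proof of the Poincaré–Miranda theorem. The logarithmic masses in Theorem 2 come from the work of de Bruijn & Erdős (1949) on subdividing a circle.

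## 2 Preliminaries

Distances are Euclidean, and centers may be placed anywhere. Measures are finite Borel measures, and $|\nu|$ denotes total mass.

**Definition 1** (Core)**.** Given a nonempty finite set $C$, a point $y$ *captures* the region $D(C,y)=\{x:|x-y|<d(x,C)\}$. A set $C$ of at most $k$ centers is in the *core* of a probability measure $\mu$ at budget $k$ if $\mu(D(C,y))\le1/k$ for all $y$.

**Definition 2** (Deviating mass and number of centers)**.** Let
$$\delta(\nu,k)=\inf_{1\le|C|\le k}\ \sup_y\ \nu(D(C,y)).$$
For $\varepsilon>0$, let $N(\nu,\varepsilon)$ be the least size of a nonempty set $C$ with $\sup_y\nu(D(C,y))<\varepsilon$.

The two quantities determine each other through
$$N(\nu,\varepsilon)=1+\#\{k\ge1:\delta(\nu,k)\ge\varepsilon\}.\tag{1}$$
The function $\delta$ is monotone in $\nu$, scales linearly with it, and is invariant under similarities.

We use two standard facts. If $y$ is the projection of $c$ onto a closed convex set, then every $x$ in that set satisfies
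$$|x-y|^2\le|x-c|^2-|c-y|^2.\tag{2}$$
In the plane, the centerpoint theorem (Rado, 1946) gives a point such that every closed halfplane containing it has mass at least $|\nu|/3$. Consequently,
$$\delta(\nu,1)\le\tfrac23|\nu|.\tag{3}$$

**Lemma 1** (Separated populations)**.** *Let $\nu=\nu_1+\dots+\nu_m$, where the $\nu_j$ are supported on compact sets $X_j$ of diameter at most $\rho$, at pairwise distances greater than $4\rho$. Then $N(\nu,\varepsilon)\le\sum_jN(\nu_j,\varepsilon)$, with equality if $\varepsilon\le\min_j|\nu_j|$.*

*Proof.* Take an optimal set for each $\nu_j$, project it onto the convex hull of $X_j$, and form the union. Every population point now has a center within distance $\rho$. No alternative can therefore capture points from two different sets $X_j$, which proves the inequality.

Conversely, suppose that $\sup_y\nu(D(C,y))<\varepsilon\le\min_j|\nu_j|$. Some center lies within distance $\rho$ of $X_j$, since otherwise any point of $X_j$ captures all of it. Thus the set $C_j$ of centers within distance $2\rho$ of $X_j$ contains a nearest center for every point of $X_j$. The sets $C_j$ are disjoint, and $|C_j|\ge N(\nu_j,\varepsilon)$. □

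**Example 1** (The known obstruction regains its core)**.** The measure in Theorem 5 of Mandal et al. (2026) is $\frac{19}{20}\nu+\frac1{20}\lambda$. Here $\lambda$ is uniform on the square, and for each $t$ the measure $\nu$ consists of $9^{t+1}$ separated pieces of equal mass. Place a centerpoint in each piece and add the $3^t\times3^t$ midpoint grid. By their Lemma 14, the grid limits every captured area to $\frac9{16}9^{-t}$. Every deviation therefore has mass at most $(\frac{19}{270}+\frac9{320})9^{-t}<\frac1{10}9^{-t}$. These $10\cdot9^t$ centers form a core.

## 3 Distributions That Never Regain a Core

### 3.1 In the Plane

**Theorem 1.** *There is a nonatomic probability measure with support $[0,1]^2$ whose core is empty for every $k\ge100$.*

The idea is as follows. Suppose a measure splits into three separated copies of itself, and let $\delta_1,\delta_2$ be its deviating masses for one and two centers. If we combine many versions with staggered masses, $k\delta(\mu,k)$ stays close to $(\delta_1+\delta_2)/\ln3$. The usual obstruction, three equal point masses, has $\delta_1+\delta_2=\frac23+\frac13<\ln3$. We need the internal shapes of the three copies to obstruct two centers as well.

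The construction has two parameters at every node. For Theorem 1 they will all equal one, and in Section 4 we will vary them. Identify the plane with $\mathbb C$. Let $R$ be a large constant, and let $0<\sigma\le R^{-2}$ be small in terms of $R$. For $(s,t)\in J=[-1,1]\times[-2,1]$, put
$$f_0(z)=-R+\sigma z,\qquad f_1(z)=-\frac{1+\mathrm i}{R}\,z,\qquad f_2(z)=100+4s\mathrm i-\frac{1+t\mathrm i}{R}\,z.$$
These similarities map the disk $Q=\{|z|\le2R\}$ to three disks inside $Q$, of diameter less than $9$ and at pairwise distances greater than $90$.

**Definition 3** (Nested measures)**.** Let $T$ be the set of finite words over $\{0,1,2\}$, and let $\Omega=J^T$ carry the product topology. For $\omega=(s_v,t_v)_{v\in T}$, write $(s,t)$ for its value at the empty word and $\omega^v=(s_{vu},t_{vu})_{u\in T}$ for its part below $v$. Let $\Sigma=\{0,1,2\}^{\mathbb N}$, and define $\pi_\omega:\Sigma\to Q$ by
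$$\pi_\omega(j\xi)=f_j\big(\pi_{\omega^j}(\xi)\big).$$
Let $\mu_\omega$ be the image under $\pi_\omega$ of the uniform product measure on $\Sigma$. Its *pieces* are the sets $X_v=\pi_\omega(v\Sigma)$. The two *thresholds* of a piece are the values of $\delta(\cdot,1)$ and $\delta(\cdot,2)$ for the measure restricted to that piece.

The maps contract uniformly and have disjoint images. Hence $\pi_\omega(\xi)$ is well defined, jointly continuous in $(\omega,\xi)$, and injective in $\xi$. In particular, $\mu_\omega$ is nonatomic. Its restriction to $X_v$ is a similar copy of $3^{-|v|}\mu_{\omega^v}$.

**Lemma 2.** *For all sufficiently large $R$, all sufficiently small $\sigma$ depending on $R$, and every $\omega$,*
$$\delta(\mu_\omega,1)\le\tfrac23,\qquad\delta(\mu_\omega,2)\le\tfrac49.$$
*Equality holds in the first bound if $s=1$, and in the second if $t=1$.*

The pieces $X_1$ and $X_2$ each consist of a heavy part facing $X_0$ and a light part hidden behind it. The center that serves $X_0$ cannot also serve the heavy part of $X_1$ without creating a deviation. The other center is then effectively alone against three groups of mass $2/9$. The proof is in Appendix A.

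The next lemma reduces every budget to the budgets one and two.

**Lemma 3.** *$N(\mu_\omega,\varepsilon)-1$ is the number of thresholds that are at least $\varepsilon$, counted with multiplicity over all pieces.*

*Proof.* Let $\nu_j$ be the restriction of $\mu_\omega$ to $X_j$. We claim that
$$N(\mu_\omega,\varepsilon)-1=\#\{k\in\{1,2\}:\delta(\mu_\omega,k)\ge\varepsilon\}+\sum_{j=0}^2\big(N(\nu_j,\varepsilon)-1\big).$$
If $\varepsilon\le1/3$, Lemma 1 gives $N(\mu_\omega,\varepsilon)=\sum_jN(\nu_j,\varepsilon)\ge3$. By (1), the first term on the right equals two, as required. If $\varepsilon>1/3$, each $N(\nu_j,\varepsilon)$ equals one. Then $N(\mu_\omega,\varepsilon)\le3$ by Lemma 1, and the claim is (1).

Now apply the claim inside each piece. The recursion stops at pieces of mass less than $\varepsilon$, which contribute nothing. □

**Staggering the masses.** Fix an integer $m\ge1$ and a number $M>0$. Take $2m$ nested measures and give them total masses $M/j$, for $j=m,\dots,3m-1$. Place small similar copies of them in the unit square, separated as in Lemma 1. Give the copy of mass $M/j$ the number $j$, and give the three children of piece $n$ the numbers $3n,3n+1,3n+2$. Each integer $n\ge m$ then numbers exactly one piece. If $3^dj\le n<3^d(j+1)$, that piece has mass $w_n=M/(3^dj)$, so
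$$\frac Mn\le w_n\le\Big(1+\frac1m\Big)\frac Mn.\tag{4}$$

*Proof of Theorem 1.* Take $m=30$ and $M=0.9005$, and set all parameters equal to one. The resulting measure $\nu$ has mass
$$M\sum_{j=30}^{89}\frac1j\le M\ln\frac{179}{59}<1.11M<1.$$
Obtain $\mu$ by spreading the remaining mass uniformly on the square.

For $k\ge100$, put $\varepsilon=10M/(9k)$, so that $1/k<\varepsilon<M/89$. By Lemma 2, the thresholds of piece $n$ are $\frac23w_n$ and $\frac49w_n$. By (4), the first is at least $\varepsilon$ when $30\le n\le3k/5$, and the second when $30\le n\le2k/5$. Lemmas 1 and 3 give
$$N(\nu,\varepsilon)>60+\Big(\frac{3k}5-30\Big)+\Big(\frac{2k}5-30\Big)=k.$$
Therefore $\delta(\mu,k)\ge\delta(\nu,k)\ge\varepsilon>1/k$. □

### 3.2 In Higher Dimensions

With more dimensions, a binary construction gives a larger margin and reaches much smaller budgets.

**Theorem 2.** *For each $L\ge2$, there is a compactly supported nonatomic probability measure $\mu$ on $\mathbb R^{2^L-1}$ such that, for every $k$,*
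$$\delta(\mu,k)\ge\log_2\frac{k^*+1}{k^*+2^{-L}},$$
*where $k^*$ is the least odd integer that is at least $k$. In particular, $\liminf_k k\delta(\mu,k)\ge(1-2^{-L})/\ln2$. The core is empty for every $k\ge20$ when $L=2$, and for every $k\ge3$ when $L=5$.*

The descendants of every cluster, $L$ generations down, lie near the vertices of a simplex. A single center must then leave all but one of them able to deviate. The proof is in Appendix C.

## 4 Every Pattern of Budgets Occurs

Lower bounds suffice to make the core empty throughout. To make it empty at $k$, nonempty at $k+1$, and empty again at $k+2$, we must control $\delta(\mu,k)$ to within $O(k^{-2})$. We can in fact prescribe it exactly.

**Theorem 3.** *Let $(a_k)$ be nonincreasing, with $ka_k\to\lambda$ and*
$$0<\lambda<\frac{10}{9\ln3}=1.011\ldots$$
*There are a compactly supported probability measure $\mu$ on $\mathbb R^2$ and an integer $K$ such that $\delta(\mu,k)=a_k$ for every $k\ge K$. The integer $K$ depends only on $\lambda$ and the rate at which $ka_k$ converges.*

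By Lemma 3, it suffices to control the thresholds. The difficulty is that each threshold depends on all of the infinitely many parameters below its piece, and we have no formula for it. The following lemma, proved in Appendix B, makes a formula unnecessary.

**Lemma 4** (Adjusting all thresholds)**.** *There is a constant $\theta\in(0,1)$ with the following property. For any numbers $\alpha_v,\beta_v\in(\theta,1]$, $v\in T$, some $\omega\in\Omega$ satisfies*
$$\delta(\mu_{\omega^v},1)=\tfrac23\alpha_v,\qquad\delta(\mu_{\omega^v},2)=\tfrac49\beta_v\qquad\text{for every }v\in T.$$

The reason is that equality in (3) forces a unique partition into three groups, whose orientation cannot reverse while equality persists. Decreasing $s$ or $t$ reverses one such orientation, so the corresponding threshold must drop somewhere along the way. A fixed point argument then adjusts all thresholds at once.

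*Proof of Theorem 3.* Choose $M$ so that $M\ln3<1$ and $A=10M/9$ satisfies $\theta A<\lambda<A$. Then choose $m$ so large that
$$M\sum_{j=m}^{3m-1}\frac1j<1,\qquad\theta\Big(1+\frac1m\Big)A<\lambda.$$
Use the staggered construction with these constants, and put the remaining mass at one distant point. The masses $w_n$ do not depend on the parameters, which we now choose.

List the numbers $\frac23w_n$ and $\frac49w_n$, for $n\ge m$, as $c_1\ge c_2\ge\cdots$. By (4), the number of them that are at least $\varepsilon$ lies between $A/\varepsilon-2m$ and $(1+1/m)A/\varepsilon$. Hence
$$\frac A{i+2m}\le c_i\le\Big(1+\frac1m\Big)\frac Ai.$$
There is consequently an $i_0$ such that $\theta c_i<a_{i+2m}\le c_i$ for all $i\ge i_0$. Put $\tau_i=c_i$ for $i<i_0$ and $\tau_i=a_{i+2m}$ for $i\ge i_0$. This sequence is nonincreasing, and $\tau_i/c_i\in(\theta,1]$. Applying Lemma 4 to each of the $2m$ copies, we choose the parameters so that the thresholds are exactly the numbers $\tau_i$.

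Let $\varepsilon_0$ be the least mass of the $2m+1$ components of the resulting measure $\mu$. For $\varepsilon\le\varepsilon_0$, Lemmas 1 and 3 give
$$N(\mu,\varepsilon)=2m+1+\#\{i:\tau_i\ge\varepsilon\}.$$
By (1), for such $\varepsilon$ we have $\delta(\mu,i+2m)\ge\varepsilon$ if and only if $\tau_i\ge\varepsilon$. Thus $\delta(\mu,i+2m)=\tau_i=a_{i+2m}$ whenever $i\ge i_0$ and $c_i<\varepsilon_0$. Both conditions hold beyond an index that depends only on $\lambda$ and the rate of convergence. □

**Corollary 1.** *There is an absolute constant $K$ such that, for every $S\subseteq\mathbb N$, some compactly supported probability measure on $\mathbb R^2$ has an empty core at a budget $k\ge K$ if and only if $k\in S$.*

*Proof.* Put $a_k=1/(k-\frac13)$ for $k\in S$ and $a_k=1/(k+\frac13)$ otherwise. This sequence decreases, and $ka_k\to1$ uniformly in $S$. Apply Theorem 3. □

Both results hold in every dimension at least two, because centers and alternatives can be projected onto a plane containing the population. They also have a consequence for finite data.

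**Corollary 2.** *For every $S\subseteq\mathbb N$ and every $K'\ge K$, some finite planar population has an empty core at a budget $k\in[K,K']$ if and only if $k\in S$.*

*Proof.* Sample independently from the measure in Corollary 1. Deviation regions are intersections of at most $K'$ halfplanes, and these form a class of finite VC dimension. Their empirical masses therefore converge uniformly, almost surely. The finitely many strict inequalities between $\delta(\mu,k)$ and $1/k$ then hold for all large samples. □

## 5 Discussion

On a line, every distribution has a core at every budget. In the plane, knowing the answer at all other large budgets tells us nothing about the answer at a given large budget. Some assumption on the distribution is therefore needed even to guarantee a core for infinitely many $k$.

Our results leave some gaps. The constant $K$ in Corollary 1 comes from a compactness argument and is not explicit. We do not control the budgets below $K$, and the measures in Section 4 have one atom.

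**Open Question 1.** Is every subset of $\{3,4,\dots\}$ exactly the set of budgets at which some Euclidean distribution has an empty core?

A planner who is free to increase the budget may also ask how large a deviation must be tolerated.

**Open Question 2.** What is the supremum of $\liminf_k k\delta(\mu,k)$ over Euclidean distributions of all dimensions? It lies between $1/\ln2$ and $4.911$.

## References

A. Banik, J.-L. De Carufel, A. Maheshwari, and M. Smid. Discrete Voronoi games and ε-nets, in two and three dimensions. *Computational Geometry*, 2016. arXiv:1501.04843.

S. N. Bernstein. Sur le problème inverse de la théorie de la meilleure approximation des fonctions continues. *C. R. Acad. Sci. Paris*, 206, 1938.

S. Chawla, U. Rajan, R. Ravi, and A. Sinha. Min–max payoffs in a two-player location game. *Operations Research Letters*, 34, 2006.

X. Chen, B. Fain, L. Lyu, and K. Munagala. Proportionally fair clustering. In *ICML*, 2019.

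B. Cookson, E. Deltl, and Y. Oh. Improved lower bounds for proportionally fair clustering. arXiv:2606.07285, 2026.

M. de Berg and G. van Wordragen. Improved bounds for discrete Voronoi games. In *WADS*, 2023. arXiv:2602.16518.

N. G. de Bruijn and P. Erdős. Sequences of points on a circle. *Indagationes Mathematicae*, 11, 1949.

Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *STOC*, 2020.

D. Mandal, N. Shah, and Z. Yu. Proportionally fair clustering of distributions. Manuscript, 2026.

E. Micha and N. Shah. Proportionally fair clustering revisited. In *ICALP*, 2020.

R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 21, 1946.

H. Song, T. Nguyen, and Y.-S. Lin. A few good choices. In *SODA*, 2026.

C. Xu and A. Berger. Best finite constrained approximations of one-dimensional probabilities. *Journal of Approximation Theory*, 2019. arXiv:1704.07871.

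# Appendix

## A One and Two Centers for a Nested Measure

This appendix proves Lemma 2. All implied constants are absolute. We first choose $R$ large and then choose $\sigma$ small. Put
$$b=-R,\qquad h_1=0,\qquad l_1=1+\mathrm i,\qquad h_2=100+4s\mathrm i,\qquad l_2=h_2+1+t\mathrm i.$$
The population is located as follows, for $j=1,2$.

| Set | Mass | Location |
|---|---|---|
| $X_0$ | $1/3$ | within $2R\sigma\le2/R$ of $b$ |
| $X_{j1}\cup X_{j2}$ | $2/9$ | within $O(1/R)$ of $h_j$ |
| $X_{j0}$ | $1/9$ | within $O(1/R)$ of $l_j$ |

**Definition 4** (Trisection)**.** A *trisection* of a planar measure $\nu$ is a triple of closed halfplanes, each of mass $|\nu|/3$, that cover the plane.

A trisection partitions $\nu$ up to null sets. It also implies equality in (3). Indeed, any center lies in one of the three halfplanes, and by (2) every closed halfplane in the complement of that one can be captured.

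### A.1 The Upper Bounds and One Center

The first upper bound is (3). Applying Lemma 1 to $X_0$ and $X_1\cup X_2$, and then (3), gives the second:
$$\delta(\mu_\omega,2)\le\max\big\{\tfrac29,\ \delta(\mu_\omega|_{X_1\cup X_2},1)\big\}\le\tfrac49.\tag{5}$$

Let $s=1$. Up to $O(1/R)$, points of $X_1$ have height at most $1$ and points of $X_2$ have height at least $2$. Put $z=-2+\frac32\mathrm i$, and consider three closed halfplanes:

- the one to the left of the vertical line through $z$;
- the one below the line through $z$ and $b-\mathrm i$;
- the one above the line through $z$ and $b+\mathrm i$.

They cover the plane. They contain $X_0$, $X_1$ and $X_2$, respectively, and each misses the other two pieces. They therefore form a trisection, and $\delta(\mu_\omega,1)=2/3$.

### A.2 Two Centers

Let $t=1$. The points $h_1,h_2,l_1,l_2$ are now the vertices of a parallelogram. Give them affine coordinates $(u,v)=(0,0),(1,0),(0,1),(1,1)$, and put
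$$E_1=\{u+v\le\tfrac34\},\qquad E_2=\{u-v\ge\tfrac14\},\qquad E_3=\{v\ge\tfrac14\}.\tag{6}$$
These halfplanes cover the plane. The vertices they contain are $\{h_1\}$, $\{h_2\}$ and $\{l_1,l_2\}$, respectively. Every vertex is at distance at least $\kappa_0$ from every boundary line, for an absolute constant $\kappa_0>0$. For large $R$, the halfplanes thus trisect $\mu_\omega|_{X_1\cup X_2}$.

Suppose, for a contradiction, that $|C|\le2$ and that no alternative captures mass $4/9$ or more. Let $c'$ be a center nearest to $b$, and put $d_0=d(0,C)$ and $d_b=|b-c'|$. We have $d_0<300$, since otherwise the origin captures $X_1\cup X_2$.

**The center $c'$ does not serve the whole heavy part of $X_1$.** The piece $X_{11}$ lies in the closed disk $B_1$ of radius $4/R$ about $0$. The piece $X_{12}$ lies in the closed disk $B_2$ of radius $12/R$ about $-100(1+\mathrm i)/R$. The line through $b$ and $-50\mathrm i/R$ strictly separates these disks. Hence the convex hulls of $\{b\}\cup B_1$ and $\{b\}\cup B_2$ meet only at $b$. By compactness, there is $\kappa=\kappa(R)>0$ such that each point of modulus at most $300$ is at distance at least $\kappa$ from one of the two hulls. We require $\sigma<\kappa^2/(16R^2)$.

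Suppose that $c'$ is a nearest center for all points of $B_1\cup B_2$. Then $|c'|=d_0<300$. Let $y$ be the projection of $c'$ onto a hull at distance at least $\kappa$ from it. By (2), $y$ captures the corresponding disk, and $|b-y|\le d_b-\kappa^2/(4R)$. By the choice of $\sigma$, it also captures $X_0$. The captured mass is at least $\frac19+\frac13=\frac49$, a contradiction.

There is therefore a second center $c$, which is nearest to some point of $B_1\cup B_2$. It follows that
$$d_0\ge|c|-O(1/R).\tag{7}$$

**The center $c'$ lies to the left.** Suppose that $d_b+d_0\ge R+20/R$. Since $d_b\le R+d_0$, we have $d_0\ge10/R$. The point $y=-(d_0-10/R)$ then improves the distances of both $0$ and $b$ by at least $10/R$. It captures $X_{11}\cup X_0$, again a contradiction. Hence $d_b<R-d_0+20/R$. Together with (7), this gives, for every $x$,
$$|x-c'|\ge|x-b|-d_b\ge\operatorname{Re}x+|c|-O(1/R).\tag{8}$$

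**The center $c$ leaves a deviation.** Suppose first that $\operatorname{Re}c\le3/4$. By (8), $d(x,C)\ge\operatorname{Re}x-3/4$ for every $x$. For $x\in\{h_2,l_2\}$, we have $\operatorname{Re}x-1\ge99$ and $|\operatorname{Im}x-1|\le5$, so
$$|x-l_1|\le\operatorname{Re}x-1+\tfrac{25}{198}.$$
This also holds for $x=l_1$. Since $25/198<1/4$, the alternative $l_1$ captures $X_{10}\cup X_2$ when $R$ is large. That set has mass $4/9$.

Suppose instead that $\operatorname{Re}c>3/4$. Each vertex $x=p+q\mathrm i$ of the parallelogram satisfies $|q|\le p$ and $q^2\le\frac32p$. Thus
$$(p+|c|)^2-|x-c|^2=(2p|c|+2q\operatorname{Im}c)+(2p\operatorname{Re}c-q^2)\ge0.$$
By (8), $d(x,C)\ge|x-c|-O(1/R)$ at all four vertices.

Choose $j$ with $c\in E_j$, and let $y$ be the projection of $c$ onto the convex hull of the vertices outside $E_j$. This hull has diameter less than $110$, and $e=|c-y|\ge\kappa_0$. By (2), each of those vertices $x$ satisfies
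$$|x-c|-|x-y|\ge\frac{e^2}{e+220}\ge\frac{\kappa_0^2}{\kappa_0+220}.$$
For large $R$, the point $y$ therefore captures the pieces near those vertices, which have total mass $4/9$. Both cases give a contradiction, which proves Lemma 2. □

## B Adjusting the Thresholds

This appendix proves Lemma 4. We show that the thresholds are continuous, describe the case of equality in (3), and then apply a fixed point theorem.

### B.1 Continuity

**Lemma 5.** *Every $\mu_\omega$ gives zero mass to every line. For each $k$, the function $\omega\mapsto\delta(\mu_\omega,k)$ is continuous.*

*Proof.* Let $p$ be the supremum of $\mu_\omega(\ell)$ over all $\omega$ and all lines $\ell$. A line meeting $X_0$ and $X_{11}$ has slope $O(R^{-2})$, so it misses $X_{10}$. Every line thus misses one of the nine pieces of depth two. This gives $p\le\frac89p$, and so $p=0$.

If $\omega_n\to\omega$, then $\eta_n=\|\pi_{\omega_n}-\pi_\omega\|_\infty\to0$. On an intersection of at most $k$ halfplanes, $\mu_{\omega_n}$ and $\mu_\omega$ differ by at most $k$ times the supremum of the $\mu_\omega$-masses of closed strips of width $2\eta_n$. This supremum tends to zero, since otherwise a subsequence of strips would converge to a line of positive mass. The masses of all deviation regions therefore converge uniformly. □

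### B.2 Equality in the Centerpoint Bound

**Lemma 6.** *Let $\nu$ be a nonzero compactly supported planar measure that gives zero mass to every line. If $\delta(\nu,1)=\frac23|\nu|$, then $\nu$ has a trisection. All trisections induce the same partition, up to order and null sets, and the barycenters of its three parts are not collinear.*

*Proof.* Normalize so that $|\nu|=1$, and let $\eta>0$ be small. By hypothesis, every point lies outside some closed halfplane of mass greater than $\frac23-\eta$. The halfplanes of this mass therefore have empty intersection. Some finite collection of them has compact intersection, because the support is bounded. By compactness and Helly's theorem, three of them have empty intersection. Their complements cover the plane and have masses in $(\frac13-2\eta,\frac13+\eta)$. A subsequential limit as $\eta\to0$ is a trisection.

Write any trisection as $H_j=\{g_j\ge0\}$, with each $g_j$ affine. No two of its halfplanes cover the plane. By Farkas' lemma, after multiplying the $g_j$ by positive constants we have
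$$g_1+g_2+g_3\equiv\gamma\ge0.\tag{9}$$
The gradients span the plane, since otherwise two of the halfplanes would cover it.

Subtracting $\gamma/3$ from each $g_j$ gives smaller halfplanes that still cover the plane, so they induce the same partition. We may thus assume that $\gamma=0$. The three functions then have a common zero $z$, and part $j$ lies, up to a null set, in the open cone
$$W_j=\{g_i<0\text{ for both }i\ne j\}.$$
The function $g_j$ is positive at the barycenter of part $j$ and negative at the other two barycenters. No barycenter lies between the other two, so they are not collinear.

Every affine function vanishing at $z$ has the form $\sum_j a_jg_j$. Since $\sum_jg_j=0$, we may take $\max_ja_j=0$. Such a function is nonnegative on one of the cones. Hence every closed halfplane containing $z$ contains some $W_j$.

Now take a second trisection, with cones $W_j'$ and apex $z'$. One of its halfplanes contains $z$, so after renumbering the first parts agree. Choose $p\in W_1\cap W_1'$. The function $g_2(p)g_3-g_3(p)g_2$ is positive on $W_2$ and negative on $W_3$, so the line through $p$ and $z$ separates these cones. Likewise, the line through $p$ and $z'$ separates $W_2'$ from $W_3'$.

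Both lines bisect the mass outside the first part. That mass lies in the halfplane $\{g_1\le0\}$, which does not contain $p$. Lines through $p$ cut this halfplane into nested initial sets, ordered by angle about $p$. The two bisections therefore agree up to null sets. □

### B.3 Proof of Lemma 4

Put $F_1(\omega)=\frac32\delta(\mu_\omega,1)$ and $F_2(\omega)=\frac94\delta(\mu_\omega,2)$. These functions are continuous and at most one. For each $k\in\{1,2\}$, we use the following three groups and two faces of $\Omega$.

| $k$ | Groups $G_1,G_2,G_3$ | Upper face | Lower face |
|---|---|---|---|
| $1$ | $X_0,\ X_1,\ X_2$ | $s=1$ | $s=-1$ |
| $2$ | $X_{11}\cup X_{12},\ X_{21}\cup X_{22},\ X_{10}\cup X_{20}$ | $t=1$ | $t=-2$ |

Fix $k$. Let $\nu_\omega$ be the restriction of $\mu_\omega$ to the union of the groups, and let $Z=\{F_k=1\}$. By (5) and Lemma 6, $\nu_\omega$ has a trisection whenever $\omega\in Z$. Let $Z^G\subseteq Z$ consist of those $\omega$ for which it induces the partition into $G_1,G_2,G_3$.

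**The set $Z^G$ is closed and relatively open in $Z$.** Let $\omega_n\to\omega$ in $Z$, and choose trisections $H^n$ of $\nu_{\omega_n}$. Their boundary lines meet $Q$, so along a subsequence they converge to three halfplanes $H$ covering the plane. Since lines have zero mass, the indicators of $\pi_{\omega_n}^{-1}(H^n_j)$ converge almost everywhere to that of $\pi_\omega^{-1}(H_j)$. Hence $H$ is a trisection of $\nu_\omega$. If all $\omega_n$ belong to $Z^G$, then so does $\omega$.

Conversely, suppose that $\omega\in Z^G$. By uniqueness, we may number the halfplanes so that $H_j$ induces $G_j$. Write them as in (9). The measure on each group has full support in that group, so $g_i\le0$ throughout $G_j$ for $i\ne j$. Thus $g_j>0$ on $G_j$, except possibly at a common zero of all three functions.

There is at most one such zero, and it belongs to at most one group. For two indices $j$, the compact set $G_j$ therefore lies in the interior of $H_j$. For large $n$, the corresponding two groups of $\omega_n$ lie in the corresponding halfplanes of $H^n$. Since the masses are equal, $\omega_n\in Z^G$. No sequence in $Z\setminus Z^G$ can therefore converge to $\omega$.

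**Orientation separates the faces.** The barycenters of the groups depend continuously on $\omega$, and by Lemma 6 they are never collinear on $Z^G$. The subset $Z^+\subseteq Z^G$ on which they are in counterclockwise order is thus also closed and relatively open in $Z$.

Up to $O(1/R)$, the height of the third barycenter above the line through the first two is
$$4s+\frac{t-1}3\quad\text{for }k=1,\qquad\qquad\frac{1+t}2-\frac s{25}\quad\text{for }k=2.$$
In both cases it is greater than $1/3$ on the upper face and less than $-1/3$ on the lower face. The lower face is therefore disjoint from $Z^+$. By Lemma 2 and the trisections in Section A.1 and (6), the upper face is contained in $Z^+$.

Choose an open set $U_k\supseteq Z^+$ whose closure misses both $Z\setminus Z^+$ and the lower face. Its boundary is compact and disjoint from $Z$. There is consequently a $\theta\in(0,1)$ with $F_k\le\theta$ on $\partial U_k$, for both values of $k$. Define
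$$\widetilde F_k=\begin{cases}\max\{F_k,\theta\}&\text{on }U_k,\\ \theta&\text{elsewhere.}\end{cases}$$
This function is continuous. It equals $1$ on the upper face and $\theta$ on the lower face, and it agrees with $F_k$ wherever it exceeds $\theta$.

**A fixed point.** Map $\Omega$ to itself by replacing each pair $(s_v,t_v)$ with the point of $J$ nearest to
$$\big(s_v+\alpha_v-\widetilde F_1(\omega^v),\ \ t_v+\beta_v-\widetilde F_2(\omega^v)\big).$$
This is a continuous self-map of a compact convex subset of a locally convex space. By the Schauder–Tychonoff theorem, it has a fixed point $\omega$.

Fix $v$. We cannot have $s_v=-1$, because the increment would then be $\alpha_v-\theta>0$. If $s_v=1$, the increment $\alpha_v-1$ must be nonnegative, so it is zero. If $-1<s_v<1$, the increment is again zero. Hence $\widetilde F_1(\omega^v)=\alpha_v>\theta$, and so $F_1(\omega^v)=\alpha_v$. The same argument for $t_v$ gives $F_2(\omega^v)=\beta_v$. □

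## C The Binary Construction

*Proof of Theorem 2.* Put $q=2^L$. Consider the binary tree on the positive integers in which node $n$ has children $2n$ and $2n+1$, and write $d(n)=\lfloor\log_2n\rfloor$ for its depth. The masses $w_n=\log_2(1+1/n)$ satisfy $w_1=1$ and $w_n=w_{2n}+w_{2n+1}$.

The *window* of $n$ consists of $n$ and its descendants in the next $L-1$ generations, and has $q-1$ nodes. We label each node $a$ with a standard basis vector $v_a\in\mathbb R^{q-1}$ so that the labels in every window are distinct. Start with any such labeling of the root's window, and proceed by depth. In a new window, the $q/2-1$ nodes already labeled lie in the parent's window, so their labels are distinct. Give the remaining $q/2$ nodes the unused labels.

For a small $r<1/10$, put
$$p_1=0,\qquad p_{2n}=p_n+r^{d(n)}v_n,\qquad p_{2n+1}=p_n-r^{d(n)}v_n.$$
Let $X_n$ be the set of limits of these points along infinite descending paths through $n$. It lies within $2r^{d(n)}$ of $p_n$. Let $U_n$ be the closed ball of radius $10r^{d(n)}$ about $p_n$. The balls $U_{2n}$ and $U_{2n+1}$ are disjoint subsets of $U_n$. Let $\mu$ be the probability measure with $\mu(X_n)=w_n$ for every $n$. It is nonatomic because $w_n\to0$.

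Fix $n$. Translate by $-p_n$, and divide coordinate $v_a$ by $r^{d(a)}$ for each $a$ in the window of $n$. The points $p_j$, for $qn\le j<q(n+1)$, become points $u_j$ that do not depend on $r$. Up to a permutation of coordinates, they do not depend on $n$ either. Each $X_j$ is mapped to within $2r$ of $u_j$.

Each $v_a$ is half the difference between the averages of the $u_j$ descending from the two children of $a$. The $q$ points $u_j$ thus affinely span $\mathbb R^{q-1}$ and form a simplex. Any point $c$ has some barycentric coordinate at least $1/q$, say the $j$th. If $r$ is small in terms of $L$, that coordinate is less than $1/q$ throughout $X_n\setminus X_j$. Hence $c$ lies outside the convex hull of $X_n\setminus X_j$.

Suppose that $U_n$ contains at most one center. If no center lies within $5r^{d(n)}$ of $p_n$, then $p_n$ captures $X_n$. Otherwise the unique center $c$ in $U_n$ is nearest to every point of $X_n$. By (2), some alternative then captures $X_n\setminus X_j$. In both cases, the captured mass is at least
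$$w_n-w_{qn}=\log_2\frac{n+1}{n+1/q},$$
which decreases with $n$.

Given $k$ centers, put $m=\lfloor k/2\rfloor+1$. None of the nodes $m,\dots,2m-1$ descends from another, so their $m$ balls are disjoint. Since $k<2m$, one of these balls contains at most one center. As $2m-1=k^*$, this proves the stated bound.

Finally, the inequality $\ln(x/y)\ge2(x-y)/(x+y)$ for $x\ge y>0$ gives
$$\delta(\mu,k)\ge\frac{1-1/q}{\big(k^*+\frac12+\frac1{2q}\big)\ln2}.$$
For $q=4$, the right side exceeds $1.082/(k+1.625)$, which is greater than $1/k$ for $k\ge20$. For $q=32$, it exceeds $1.397/(k^*+0.516)$. This is greater than $1/k$ for $k=3$, where $k^*=3$, and for every $k\ge4$, where $k^*\le k+1$. □
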